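# A Short Proof of the Threshold Theorems for a Markovian Deteriorating System with Limited Imperfect Repairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Kurt and Kharoufeh's discounted model of a deteriorating system that admits a limited number of imperfect repairs between replacements. Suppose that operating costs are nondecreasing in the deterioration level, that transitions are stochastically monotone in both this level and the number of repairs, and that a repair costs no more than a replacement. Kurt and Kharoufeh showed that a threshold policy is then optimal. They also showed that its deterioration threshold is nonincreasing in the number of repairs, provided each repair raises the expected failure penalty by a prescribed amount. We derive both theorems from one elementary comparison lemma, without value iteration or any passage to a limit. The same lemma shows that the amount prescribed for repair number $n+1$ may be divided by $n+2$. In particular, half of the original amount suffices, and no smaller fixed fraction suffices for all instances.

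**Keywords:** Reliability, imperfect repair, monotone thresholds, coupling, Markov decision processes.

## 1 Introduction

This paper concerns the shape of an optimal maintenance policy when repairs are both imperfect and limited in number. At each inspection, the operator of a system may wait, repair or replace. A repair removes the accumulated deterioration but leaves the system more prone to deteriorate again. Components that tolerate only so much rework, such as turbine blades, are a typical application [6]. One expects to intervene once deterioration passes a threshold, and one would like to know when that threshold falls as repairs accumulate.

Threshold rules for Markovian deterioration go back to Derman [3]. Kurt and Kharoufeh [6] introduced the present model. Their Theorem 1 gives the threshold structure, and their Theorem 2 gives a sufficient condition for the thresholds to be monotone. Such results are usually proved by induction on value iterates; see Koole [5] for the method and Avrachenkov et al. [2] for a recent application to restart problems. The proof in [6], which is the only earlier one known to us, uses two different sequences of iterates, five inductions on the iteration index and two convergence arguments.

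General monotonicity results are also available for optimal stopping, notably through the benefit functions of Oh and Özer [8]; see also Sargent and Stachurski [10, Section 4.1.3]. In a stopping problem, however, the cost of stopping is part of the data. Here it depends on the unknown optimal cost function, and its behavior has to be established as well.

We work directly with the optimality equations. One lemma compares two repair histories by examining the pair of states at which the comparison is tightest. Three applications of it give monotonicity in the deterioration level, monotonicity in the number of repairs, and monotonicity of the thresholds. These proofs invoke no outside theorem, and their only induction is a two-line one on the number of repairs.

Several ingredients are borrowed. The intervention cost $Z$ defined below, the bound $R-M$ on its increments, and the idea of measuring costs relative to $Z$ come from [6]. The quantile coupling is classical [7], and Assing et al. [1] and Hobson [4] use couplings to prove monotonicity in stopping problems. Evaluating a discounted equation at an extremal point is a familiar way to prove that its solution is unique (cf. [9]). Our contribution is the short proof obtained by combining these ideas, together with the weaker sufficient condition that it yields.

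Section 2 sets out the model. Section 3 contains the complete proof of both theorems. Section 4 weakens the sufficient condition, and Section 5 gives two examples that mark the limits of the results.

## 2 Model Description and Formulation

We use the notation of [6]. The deterioration level lies in $\Psi=\{0,\dots,S\}$, where $S\ge1$ is the failed state and $\Phi=\Psi\setminus\{S\}$ is the set of working states. The number of repairs since the last replacement lies in $\Theta=\{0,\dots,N\}$, and $\Theta'=\Theta\setminus\{N\}$. Costs are discounted by a factor $\beta\in(0,1)$ per period. The actions in state $(s,n)$ are as follows.

- Action 0 (wait) is available if $s\in\Phi$. One period later the state is $(s',n)$ with probability $P(s'|s,n)$.
- Action 1 (repair) is available if $n<N$. It costs $M$ and leads at once to $(0,n+1)$.
- Action 2 (replace) is always available. It costs $R$, where $0\le M\le R<\infty$, and leads at once to $(0,0)$.

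We call actions 1 and 2 *interventions*. With operating cost $c(s)$, inspection cost $I$ and failure penalty $\rho\ge0$, a period of waiting has expected cost

$$\ell(s,n)=c(s)+\beta\,[\rho P(S|s,n)+I].$$

Let $\vartheta(s,n)$ be the optimal expected discounted cost. The cost $Z(n)$ of the best intervention and the cost $w(s,n)$ of waiting are

$$Z(N)=\vartheta(0,0)+R,\qquad Z(n)=\min\{\vartheta(0,n+1)+M,\;Z(N)\}\quad\text{for } n<N, \tag{1}$$

$$w(s,n)=\ell(s,n)+\beta\sum_{s'\in\Psi}P(s'|s,n)\,\vartheta(s',n)\quad\text{for } s\in\Phi. \tag{2}$$

The optimality equations of the model are

$$\vartheta(s,n)=\min\{w(s,n),Z(n)\}\quad\text{for } s\in\Phi,\qquad \vartheta(S,n)=Z(n). \tag{3}$$

The only property of $\vartheta$ used in Sections 3 and 4 is that it is a real-valued solution of (1)–(3).

It is convenient to let (1) define $Z(-1)$ as well. Since $M\le R$, this gives $Z(-1)=\vartheta(0,0)+M$, and hence

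$$Z(N)-Z(-1)=R-M. \tag{4}$$

An action is optimal if it attains the minimum in the optimality equations. Let $a(s,n)$ be the highest-numbered optimal action. Then

$$a(s,n)=0\iff s\in\Phi\ \text{ and }\ w(s,n)<Z(n). \tag{5}$$

In every other state, $a(s,n)=2$ if $Z(n)=Z(N)$, and $a(s,n)=1$ otherwise. The proofs are unchanged if ties are resolved in favor of waiting, with $\le$ in place of $<$ in (5).

## 3 Structural Properties

Throughout this section and the next, we impose the three assumptions of [6].

**Assumption 1:** *$c(0)\le c(1)\le\dots\le c(S-1)$.*

**Assumption 2:** *For all $j\in\Psi$ and $n\in\Theta$, the tail probability $\sum_{s'\ge j}P(s'|s,n)$ is nondecreasing in $s\in\Phi$.*

**Assumption 3:** *For all $j\in\Psi$ and $s\in\Phi$, the same tail probability is nondecreasing in $n\in\Theta$.*

These assumptions make $\ell$ nondecreasing in both arguments. They also allow the transitions to be ordered pointwise. Let $U$ be uniform on $(0,1)$, and put

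$$X(s,n)=\max\Big\{j\in\Psi:\ \sum_{s'\ge j}P(s'|s,n)\ge U\Big\}.$$

Then $X(s,n)$ has distribution $P(\cdot|s,n)$ and is nondecreasing in both $s$ and $n$.

The following lemma carries the whole argument. Informally, a system that pays at least $d$ more at its next intervention, and at least $(1-\beta)d$ more in each period until then, pays at least $d$ more in total.

**Lemma 1:** *Let $n\le m$ in $\Theta$ and $d\in\mathbb R$ satisfy*

$$Z(m)-Z(n)\ge d\qquad\text{and}\qquad \ell(s,m)-\ell(s,n)\ge(1-\beta)d\quad\text{for all } s\in\Phi.$$

*Then $w(t,m)-w(s,n)\ge d$ for all $s\le t$ in $\Phi$, and $\vartheta(t,m)-\vartheta(s,n)\ge d$ for all $s\le t$ in $\Psi$.*

**Proof:** Let $\delta$ be the minimum of $w(t,m)-w(s,n)$ over $s\le t$ in $\Phi$. Then

$$\vartheta(t,m)-\vartheta(s,n)\ge\min\{\delta,d\}\quad\text{for all } s\le t\text{ in }\Psi. \tag{6}$$

Indeed, if $\vartheta(t,m)=Z(m)$, use $\vartheta(s,n)\le Z(n)$. Otherwise $s\le t<S$ and $\vartheta(t,m)=w(t,m)$, and we use $\vartheta(s,n)\le w(s,n)$.

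Now take a pair $s\le t$ that attains $\delta$. Since $\ell(t,m)\ge\ell(s,m)$ and $X(s,n)\le X(t,m)$, relations (2) and (6) give

$$\begin{aligned}
\delta&=\ell(t,m)-\ell(s,n)+\beta\,\mathbb E\big[\vartheta(X(t,m),m)-\vartheta(X(s,n),n)\big]\\
&\ge(1-\beta)d+\beta\min\{\delta,d\}.
\end{aligned}$$

If $\delta<d$, the last expression exceeds $\delta$, which is impossible. So $\delta\ge d$, which is the first claim, and (6) gives the second. $\square$

Taking $d=0$ yields the monotonicity of the costs.

**Proposition 1:** *For every $n\in\Theta$, both $w(\cdot,n)$ and $\vartheta(\cdot,n)$ are nondecreasing.*

**Proof:** Apply Lemma 1 with $m=n$ and $d=0$. $\square$

**Proposition 2:** *We have $Z(-1)\le Z(0)\le\dots\le Z(N)$, and $\vartheta(s,\cdot)$ is nondecreasing for every $s\in\Psi$.*

**Proof:** We induct downward from $Z(N-1)\le Z(N)$, which holds by (1). If $n\in\Theta'$ and $Z(n)\le Z(n+1)$, then Lemma 1 with $m=n+1$ and $d=0$ gives $\vartheta(s,n)\le\vartheta(s,n+1)$ for all $s$. Taking $s=0$ and using (1), we get $Z(n-1)\le Z(n)$. $\square$

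We can now read off the two theorems of [6]. Let $s_n^*=\max\{s:a(s,n)=0\}$, with $s_n^*=-1$ if this set is empty.

**Theorem 1** (Kurt and Kharoufeh)**:** *Under Assumptions 1–3, there is an $n^*\in\Theta$ such that, in every state $(s,n)$,*

$$a(s,n)=\begin{cases}0&\text{if } s\le s_n^*,\\ 1&\text{if } s>s_n^*\text{ and } n<n^*,\\ 2&\text{if } s>s_n^*\text{ and } n\ge n^*.\end{cases}$$

**Proof:** By (5) and Proposition 1, $a(s,n)=0$ exactly when $s\le s_n^*$. Let $n^*$ be the least $n\in\Theta$ with $Z(n)=Z(N)$. By Proposition 2, $Z(n)=Z(N)$ holds for $n\in\Theta$ exactly when $n\ge n^*$. $\square$

**Theorem 2** (Kurt and Kharoufeh)**:** *Under Assumptions 1–3, we have $s_0^*\ge s_1^*\ge\dots\ge s_N^*$ whenever*

$$\beta\rho\,[P(S|s,n+1)-P(S|s,n)]\ge(1-\beta)(R-M)\quad\text{for all } s\in\Phi,\ n\in\Theta'. \tag{7}$$

**Proof:** Fix $n\in\Theta'$ and put $d=Z(n+1)-Z(n)$. By Proposition 2 and (4), $d\le R-M$. The left side of (7) equals $\ell(s,n+1)-\ell(s,n)$, so Lemma 1 applies with $m=n+1$ and gives

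$$w(s,n+1)-Z(n+1)\ge w(s,n)-Z(n)\quad\text{for all } s\in\Phi.$$

By (5), $a(s,n+1)=0$ therefore implies $a(s,n)=0$. $\square$

**Remark:** Theorem 1 is printed in [6] with $s_n^*\in\Phi$ for every $n$. This needs a small correction, because Example 2 below shows that the value $-1$ must be allowed. When $M>0$, that value occurs only for $n>n^*$, a range that a new system never reaches under the policy $a$. Indeed, for $0\le n\le n^*$ we have $\vartheta(0,n)+M=Z(n-1)\le Z(n)$. Hence $\vartheta(0,n)<Z(n)$, and so $a(0,n)=0$.

## 4 Sensitivity Analysis

Condition (7) limits the gap $R-M$ between the replacement and repair costs. We now show that the thresholds remain monotone for gaps at least twice as large. The proof of Theorem 2 bounded one increment of $Z$ by the sum of all the increments. This is wasteful, because Lemma 1 forces a large increment to be preceded by other large increments.

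**Theorem 3:** *Under Assumptions 1–3, we have $s_0^*\ge s_1^*\ge\dots\ge s_N^*$ whenever*

$$\beta\rho\,[P(S|s,n+1)-P(S|s,n)]\ge\frac{(1-\beta)(R-M)}{n+2}\quad\text{for all } s\in\Phi,\ n\in\Theta'. \tag{8}$$

**Proof:** Write $d_k=Z(k+1)-Z(k)$ for $-1\le k<N$. By Proposition 2 and (4), these numbers are nonnegative and sum to $R-M$. Fix $n\in\Theta'$ and put $b=(R-M)/(n+2)$. It suffices to show that $d_n\le b$. Condition (8) then lets us apply Lemma 1 with $d=d_n$ and conclude as in Theorem 2.

Suppose that $d_n>b$. Then $Z(k)<Z(N)$ for $-1\le k\le n$, so (1) gives $Z(k)=\vartheta(0,k+1)+M$ for these $k$. Consequently,

$$d_{k-1}=\vartheta(0,k+1)-\vartheta(0,k)\quad\text{for } 0\le k\le n.$$

For $0\le k\le n$, condition (8) gives $\ell(s,k+1)-\ell(s,k)\ge(1-\beta)b$ for all $s\in\Phi$. By Lemma 1, $d_k\ge b$ therefore implies $d_{k-1}\ge b$. Descending from $k=n$, we obtain

$$d_{-1}+d_0+\dots+d_n>(n+2)b=R-M,$$

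a contradiction. $\square$

## 5 Numerical Illustrations

Both examples have $N=1$, $\beta=1/2$, $M=1$ and $I=c(0)=0$. In each we exhibit a solution of (1)–(3). This identifies the optimal cost function, because the solution is unique when $R>0$.

To see uniqueness, let $\vartheta$ and $\vartheta'$ be solutions, and put $\delta=\max(\vartheta'-\vartheta)$. Start at a state attaining $\delta$ and follow the optimal actions for $\vartheta$. An intervention of cost $C$ leading from $x$ to $y$ satisfies $\vartheta(x)=C+\vartheta(y)$ and $\vartheta'(x)\le C+\vartheta'(y)$, so $y$ also attains $\delta$. Any $N+1$ consecutive interventions include a replacement and lower $\vartheta$ by at least $R$. We therefore reach a state at which the action is to wait, and there (2) and (3) give $\delta\le\beta\delta$. Thus $\vartheta'\le\vartheta$, and equality follows by symmetry.

**Example 1:** By Theorem 3, the right side of (7) may be multiplied by $1/2$. We show that no smaller constant works for all instances. For $\eta,\rho>0$, take

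$$S=2,\qquad c(1)=2+\eta,\qquad R=3+2\eta.$$

From either working state, let the system move to state 2 with probability $p_n$ and to state 0 otherwise, where $p_0=0$ and $p_1=1/(\rho+2+2\eta)$. Assumptions 1–3 hold. Substitution shows that the following values, with $\vartheta$ given by (3), satisfy (1) and (2).

| $n$ | $w(0,n)$ | $w(1,n)$ | $Z(n)$ | $s_n^*$ |
|---|---|---|---|---|
| 0 | $0$ | $2+\eta$ | $2$ | 0 |
| 1 | $1$ | $3+\eta$ | $3+2\eta$ | 1 |

There are no ties, and the threshold increases with $n$. The ratio of the left side of (7) to its right side is

$$\frac{\rho}{(\rho+2+2\eta)(2+2\eta)},$$

which tends to $1/2$ as $\eta\to0$ and $\rho\to\infty$.

**Example 2:** We show that $s_n^*=-1$ can occur. Take $S=1$, $R=2$, $\rho=4$, $P(1|0,0)=0$ and $P(1|0,1)=1$. Assumptions 1–3 and condition (7) hold. The solution has $\vartheta(0,0)=0$ and $\vartheta=2$ in the other three states. Since $w(0,1)=3>2=Z(1)$, replacement is the only optimal action for a repaired system, even in state 0.
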